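# A Short Convergence Analysis of Double Regularization for Noisy Data and an Inexact Operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The double regularization method of Bleyer and Ramlau recovers the solution of a linear equation in Hilbert spaces together with a function that characterizes the operator, when both this function and the right-hand side are noisy. We give short proofs of their convergence theorem and their convergence rate theorem. The forward map is bounded and bilinear, and the convex penalty on the characterizing function is finite at the exact function. Both theorems follow from one elementary lemma about minimizers, without linearization or compactness. For the rates we assume that the solution lies in the range of the adjoint of the exact operator and that the penalty has a subgradient at the exact function. The original source condition implies this, and the original smallness condition is not needed.

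## 1 Introduction

We are concerned with a linear, possibly ill-posed equation

$$A_0f=g_0 \tag{1}$$

between Hilbert spaces, in which neither side is known exactly. The data $g_0$ are measured up to an error $\delta$. The operator depends on a function $k_0$, such as an integral kernel, which is measured up to an error $\epsilon$.

For matrices, errors on both sides are treated by total least squares [7] and its regularized form [6]. Error bounds for regularization with a noisy operator can be found, e.g., in [12, 11, 9, 3]. Bleyer and Ramlau [2] proposed to estimate $(k_0,f)$ jointly by minimizing a Tikhonov-type functional with a bilinear forward map $B$. Their main results are convergence [2, Theorem 4.5] and the rate $\mathcal O(\delta+\epsilon)$ for the residual and the Bregman distance [2, Theorem 4.9].

Their proofs follow the theory of nonlinear problems [5]. Convergence is obtained by extracting weakly convergent subsequences, identifying their limits, and upgrading to norm convergence by contradiction. For the rates, $B$ is linearized, the Bregman distance is split into two parts, and the Taylor remainder is absorbed by means of a smallness condition.

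The closest later work is that of Kluth, Bathke, Jiang and Maass [10], who extend the functional and analyze it in the framework of [8]. They assume weak continuity of $B$, and the Taylor remainder and the joint source condition of [2] reappear in their Lemma 3.4 and Assumption 3.3. Beinert and Bredies [1] treat general bilinear problems by tensorial lifting and a generalized subdifferential calculus.

Our approach avoids the nonlinear theory. Since $k_0$ is observed, the misfit controls $k-k_0$ as well as $B(k,f)-g_0$. Since the penalty bounds $f$, the misfit then also controls $A_0(f-f^\dagger)$, where $f^\dagger$ is the minimum-norm solution of (1). This is the residual of the *exact linear* problem, and the linear arguments finish both proofs.

The individual devices are known. The rate estimate follows the linear argument of Burger and Osher [4], through a variational inequality of the kind introduced in [8]. Splitting off an operator error with a bound on the regularized solution is customary for noisy operators, see, e.g., [3, Theorem 3.5]. Convergence of the characterizing functions is read off from the misfit as in [2] and [10, Corollary 3.1]. Our contribution is to apply this splitting to the *estimated* operator, in place of linearization and compactness.

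Sections 2 and 3 describe the problem and the method. Section 4 contains all proofs and uses no result of the papers above. Section 5 gives an example to which our rate theorem applies and that of [2] does not.

## 2 Problem formulation

Let $\mathcal U,\mathcal V,\mathcal H$ be real Hilbert spaces (complex spaces may be regarded as real ones). Let $B:\mathcal U\times\mathcal V\to\mathcal H$ be bilinear with

$$\|B(k,f)\|\le C\|k\|\,\|f\|. \tag{2}$$

The model case is $B(k,f)(s)=\int_\Omega k(s,t)f(t)\,dt$ on $L_2$ spaces. We put $A_0=B(k_0,\cdot)$ and assume that (1) has a solution. The measurements $g_\delta$ and $k_\epsilon$ satisfy

$$\|g_\delta-g_0\|\le\delta,\qquad \|k_\epsilon-k_0\|\le\epsilon. \tag{3}$$

## 3 Double regularized total least squares

The method of [2] minimizes

$$J(k,f)=\frac12\|B(k,f)-g_\delta\|^2+\frac\gamma2\|k-k_\epsilon\|^2+\frac\alpha2\|Lf\|^2+\beta\mathcal R(k). \tag{4}$$

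Here $\alpha,\beta>0$ are regularization parameters, $\gamma>0$ is fixed, and $L$ is a bounded linear operator with bounded inverse. The functional $\mathcal R:\mathcal U\to[0,\infty]$ is convex and lower semicontinuous, with $\mathcal R(k_0)<\infty$. This last condition is implicit in [2], where it is needed in estimate (12).

We denote by $f^\dagger$ the solution of (1) that minimizes $\|Lf\|$. Giving $\mathcal V$ the equivalent inner product $\langle L\,\cdot,L\,\cdot\rangle$ changes neither $J$, nor $f^\dagger$, nor the convergent sequences, and (2) persists with another constant. *We therefore take $L=I$ from now on.* Then $f^\dagger$ is the unique solution in

$$(\ker A_0)^\perp=\overline{\operatorname{ran}A_0^*}. \tag{5}$$

With $\eta=\beta/\alpha$, the last two terms of (4) equal $\alpha\Phi(k,f)$, where

$$\Phi(k,f)=\tfrac12\|f\|^2+\eta\mathcal R(k).$$

The theorems below concern arbitrary minimizers of $J$. In [2], $B$ is also assumed to map weakly convergent sequences to norm convergent ones, which ensures that minimizers exist. We make no use of that assumption.

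## 4 Convergence and convergence rates

We measure the noise and the error of a pair $(k,f)$ by

$$\sigma=\big(\delta^2+\gamma\epsilon^2\big)^{1/2},\qquad \rho=\big(\|B(k,f)-g_0\|^2+\gamma\|k-k_0\|^2\big)^{1/2},$$

and we put $M=\big(\sigma^2/\alpha+2\Phi(k_0,f^\dagger)\big)^{1/2}$.

**Lemma 4.1.** *Every minimizer $(k,f)$ of $J$ satisfies*

$$(\rho-\sigma)^2+2\alpha\Phi(k,f)\le\sigma^2+2\alpha\Phi(k_0,f^\dagger)=\alpha M^2. \tag{6}$$

*Moreover, $\|f\|\le M$ and*

$$\|A_0(f-f^\dagger)\|\le\big(1+CM/\sqrt\gamma\big)\,\rho. \tag{7}$$

*Proof.* In $\mathcal H\times\mathcal U$ with squared norm $\|g\|^2+\gamma\|u\|^2$, consider

$$z=(B(k,f)-g_0,\;k-k_0),\qquad e=(g_\delta-g_0,\;k_\epsilon-k_0).$$

Then $\|z\|=\rho$ and $\|e\|\le\sigma$. The inequality $J(k,f)\le J(k_0,f^\dagger)$ reads

$$\|z-e\|^2+2\alpha\Phi(k,f)\le\|e\|^2+2\alpha\Phi(k_0,f^\dagger).$$

Since $\|z-e\|^2-\|e\|^2\ge\rho^2-2\sigma\rho$, we obtain (6). As $\mathcal R\ge0$, (6) gives $\|f\|\le M$. Now (7) follows from (2) and the identity

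$$A_0(f-f^\dagger)=\big(B(k,f)-g_0\big)-B(k-k_0,f). \tag{8}$$

∎

### 4.1 Convergence

The following statement contains [2, Theorem 4.5], where $\beta_j/\alpha_j$ is required to have a finite positive limit.

**Theorem 4.2** (Convergence). *In the setting of Sections 2 and 3, let $(k^j,f^j)$ minimize (4) for parameters $\alpha_j,\beta_j>0$ and data with noise levels $\delta_j,\epsilon_j$. Assume that*

$$\alpha_j\to0,\qquad \frac{\delta_j^2+\gamma\epsilon_j^2}{\alpha_j}\to0,\qquad \sup_j\frac{\beta_j}{\alpha_j}<\infty.$$

*Then $k^j\to k_0$ and $f^j\to f^\dagger$ in norm.*

*Proof.* By assumption, $\sigma_j\to0$, and $\eta_j$ and $M_j$ are bounded. By (6), $\rho_j\le\sigma_j+\sqrt{\alpha_j}\,M_j\to0$. Hence $k^j\to k_0$, and $A_0(f^j-f^\dagger)\to0$ by (7).

Thus $\langle h,f^j-f^\dagger\rangle\to0$ for every $h\in\operatorname{ran}A_0^*$. Because $(f^j)$ is bounded, this extends to every $h$ in the closure of that range, and so to $h=f^\dagger$ by (5). Using (6) once more,

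$$\begin{aligned}
\|f^j-f^\dagger\|^2&=\|f^j\|^2-\|f^\dagger\|^2-2\langle f^\dagger,f^j-f^\dagger\rangle\\
&\le\frac{\sigma_j^2}{\alpha_j}+2\eta_j\big(\mathcal R(k_0)-\mathcal R(k^j)\big)-2\langle f^\dagger,f^j-f^\dagger\rangle.
\end{aligned}$$

The first and last terms on the right tend to zero. The middle term has nonpositive upper limit, since $\mathcal R$ is lower semicontinuous and $\eta_j$ is positive and bounded. ∎

### 4.2 Convergence rates

We now fix $\eta>0$ and take $\beta=\eta\alpha$. The Bregman distance with respect to a subgradient $\xi\in\partial\Phi(k_0,f^\dagger)$ is

$$D^\xi(k,f)=\Phi(k,f)-\Phi(k_0,f^\dagger)-\big\langle\xi,(k-k_0,f-f^\dagger)\big\rangle\ \ge 0.$$

The rate theorem of [2] is stated for $L=I$ under two hypotheses:

* **(i)** $\xi=B'(k_0,f^\dagger)^*\omega\in\partial\Phi(k_0,f^\dagger)$ for some $\omega\in\mathcal H$;
* **(ii)** $C\|\omega\|<\min\{1,\gamma/(2\alpha)\}$.

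Write $S=B(\cdot,f^\dagger)$. Since $B'(k_0,f^\dagger)(u,v)=Su+A_0v$, the subgradient in (i) is $\xi=(S^*\omega,A_0^*\omega)$. We use only the form of its second component, and we do not use (ii). The next theorem therefore contains [2, Theorem 4.9].

**Theorem 4.3** (Convergence rates). *In the setting of Sections 2 and 3, with $L=I$ and $\beta=\eta\alpha$, assume that*

$$\xi=(\xi_k,A_0^*\omega)\in\partial\Phi(k_0,f^\dagger)\quad\text{for some }\xi_k\in\mathcal U,\ \omega\in\mathcal H. \tag{9}$$

*Put $K=\|\xi_k\|/\sqrt\gamma+\|\omega\|\big(1+CM/\sqrt\gamma\big)$. Then, for every $\alpha>0$, every minimizer $(k,f)$ of $J$ satisfies*

$$\rho\le2(\sigma+\alpha K),\qquad D^\xi(k,f)\le\frac{(\sigma+\alpha K)^2}{2\alpha}. \tag{10}$$

*In particular, for fixed $\gamma,\eta$ and the choice $\alpha\sim\delta+\epsilon$, as $\delta+\epsilon\to0$,*

$$\|B(k,f)-g_0\|=\mathcal O(\delta+\epsilon),\qquad\|k-k_0\|=\mathcal O(\delta+\epsilon),\qquad D^\xi(k,f)=\mathcal O(\delta+\epsilon).$$

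*Proof.* By (7) and $\|k-k_0\|\le\rho/\sqrt\gamma$,

$$\begin{aligned}
\Phi(k,f)-\Phi(k_0,f^\dagger)&=D^\xi(k,f)+\langle\xi_k,k-k_0\rangle+\langle\omega,A_0(f-f^\dagger)\rangle\\
&\ge D^\xi(k,f)-K\rho.
\end{aligned}$$

Insert this into (6) and complete the square. With $s=\sigma+\alpha K$ we get

$$(\rho-s)^2+2\alpha D^\xi(k,f)\le s^2. \tag{11}$$

Both terms on the left are nonnegative, which proves (10). If $\alpha\sim\delta+\epsilon\to0$, then $\sigma=\mathcal O(\alpha)$. Hence $M$ and $K$ stay bounded, and $s=\mathcal O(\alpha)$. ∎

This completes the proofs of both theorems. The following remarks are not needed for them.

**Remark 4.4** (The source condition). The variables in $\Phi$ are separated, so $\partial\Phi(k_0,f^\dagger)=\eta\,\partial\mathcal R(k_0)\times\{f^\dagger\}$. Thus (9) says exactly that

$$f^\dagger\in\operatorname{ran}A_0^*\qquad\text{and}\qquad\partial\mathcal R(k_0)\ne\emptyset.$$

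Furthermore, $D^\xi(k,f)$ is the sum of $\frac12\|f-f^\dagger\|^2$ and the Bregman distance of $\eta\mathcal R$ between $k$ and $k_0$. In the situation of Theorem 4.3, the latter is therefore $\mathcal O(\delta+\epsilon)$, and $\|f-f^\dagger\|=\mathcal O(\sqrt{\delta+\epsilon})$.

**Remark 4.5** (Constants). Under (i) and (ii), the explicit bounds in the proof in [2] involve $\gamma$ only through $\sigma$. Our argument recovers this feature as well. Write $u=k-k_0$ and $v=f-f^\dagger$. By (i) and (8),

$$\langle\xi,(u,v)\rangle=\langle\omega,\,B(k,f)-g_0-B(u,v)\rangle.$$

So (11) also holds with $K=\|\omega\|(1+C\|v\|/\sqrt\gamma)$. By Remark 4.4 it yields $\sqrt\alpha\,\|v\|\le s$, and therefore

$$s\le\sigma+\alpha\|\omega\|+\theta s,\qquad\theta=C\|\omega\|\sqrt{\alpha/\gamma}.$$

Condition (ii) gives $\theta^2<1/2$. Hence (10) holds with $\sigma+\alpha K$ replaced by $4(\sigma+\alpha\|\omega\|)$.

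**Remark 4.6** (Nonlinear dependence on $k$). Linearity in $k$ entered Lemma 4.1 and Theorems 4.2 and 4.3 only through the last term of (8). These results thus remain valid for $B(k,f)=A_kf$, where the $A_k$ are any bounded linear operators with $\|A_k-A_{k_0}\|\le C\|k-k_0\|$ for all $k$.

## 5 An example

We show that (9) is strictly weaker than (i). Let $\mathcal U=\mathcal V=\mathcal H=\ell_2$ with unit vectors $e_n$, and take

$$B(k,f)=\Big(\frac{k_nf_n}{n}\Big)_{n\ge1},\qquad k_0=\Big(\frac1n\Big)_{n\ge1},\qquad\mathcal R(k)=\tfrac12\|k\|^2,\qquad g_0=2e_1.$$

The best constant in (2) is $C=1$. The coordinates of $B(k,f)$ beyond the $N$th have norm at most $\|k\|\|f\|/N$. Hence $B$ maps weakly convergent sequences to norm convergent ones, and all standing assumptions of [2] hold.

The operator $A_0=\operatorname{diag}(n^{-2})$ is compact and injective, so (1) is ill-posed. Its solution is $f^\dagger=2e_1$, and the only $\omega$ with $A_0^*\omega=f^\dagger$ is $\omega=2e_1$.

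Condition (i) would require $S^*\omega=4e_1$ to equal $\eta k_0$, which is false for every $\eta$. Condition (ii) also fails, because $C\|\omega\|=2$. On the other hand, (9) holds with $\xi_k=\eta k_0$. Theorem 4.3 therefore gives the stated rates for every $\eta>0$.
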